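\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,booktabs,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\begin{document}

\title{The Exact Rate of Primal-Dual Gradient Optimization With One Local Solve per Iteration for Equality-Coupled Distributed Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the dual problem of distributed model predictive control can be solved when an iteration consists of one local solve, which returns one dual gradient, and one exchange between neighbors. The coupled constraint is in equality form. The local dual functions are convex and smooth with known curvature bounds, and at least one is strongly convex. For every connected graph, a finite matrix problem yields a number $\tau_\star$. A time-invariant primal-dual gradient iteration with relayed messages contracts an explicit energy with rate $\tau_\star$. No deterministic or randomized method with the same access to the costs has a better rate uniformly in the number of coupled constraints. With Laplacian consensus and one vector per message, closed-form step-sizes give the rate $\max\{1-1/\sqrt{\kappa},(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)\}$, where $\kappa\ge4$ is the condition number of the dual problem and $\chi$ is that of the scaled Laplacian. The optimal centralized rate $1-1/\sqrt{\kappa}$ is attainable if and only if the graph carries a Laplacian, possibly with signed weights, for which $\chi\le(2-1/\sqrt{\kappa})^2$.
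\end{abstract}

\section{Introduction}

Model predictive control (MPC) requires the solution of an optimization problem within every sampling period \cite{rawlings}. In distributed MPC (DMPC) this work is shared by subsystems that communicate over a network, and the solver is usually stopped early \cite{kohler}. Its guaranteed convergence rate therefore decides which accuracy can be certified in real time.

A globally coupled constraint is commonly handled by dualizing it and giving each subsystem a copy of the multiplier \cite{wang17,wang18}. Su, Shi and Sun \cite{su} solve the resulting consensus problem by discrete-time primal-dual gradient dynamics (PDGD). Each of their iterations costs one local solve and one exchange. Their main result \cite[Theorem 1]{su} gives sufficient step-size conditions, a constant metric and an exponential rate, assuming that every local dual function is smooth and strongly convex. Its proof holds the multipliers of the neighbors fixed, so the stated rate misses the effect of the network (see Remark 2). This leaves the question of which rate such an iteration can achieve.

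The order of the answer is known in the worst case over graphs. Let $\kappa$ and $\chi$ be the condition numbers of the costs and of the Laplacian, and let $D$ be the diameter. Scaman et al. \cite{scaman} gain one digit of accuracy in $O(\sqrt{\kappa\chi})$ or $O(D\sqrt{\kappa})$ exchanges. They also prove lower bounds of these orders for methods whose iterates stay in the span of the observed vectors. Kovalev et al. \cite{kovalev} reach the first bound using only gradients, and coupled constraints are treated in \cite{yarmoshik,li}. These results leave constant factors open, and on a given graph they can be far from the optimum. Sharp rates are available for unaccelerated distributed methods \cite{svl,tian}, but they are not below $(\kappa-1)/(\kappa+1)$. For a single agent the exact answer is $1-1/\sqrt{\kappa}$. It is attained by the triple momentum method \cite{tmm}, and Drori and Taylor \cite{drori} proved that it cannot be improved.

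Contraction theory \cite{lohmiller} and quadratic Lyapunov functions \cite{qu} provide transparent certificates for primal-dual dynamics. However, a linear gradient scheme analyzed only through a sector bound cannot be certified beyond $(\kappa-1)/(\kappa+1)$ \cite{seiler}. This paper therefore adds one function-value term per subsystem to the constant metric. We keep the unprojected setting of \cite[Theorem 1]{su}, which corresponds to equality coupling, and require strong convexity of only one local dual function. There are three contributions.

\begin{enumerate}[(1)]
\item For every connected graph and all curvature bounds, a PDGD with one local solve and one exchange per iteration is constructed. Its energy contracts with a rate $\tau_\star$ given by a finite matrix problem (Theorems 1 and 3). It is designed off-line, and its messages may be relayed.

\item The rate $\tau_\star$ is optimal among all methods with this budget when the number of coupled constraints is unrestricted (Theorem 3). The methods may be nonlinear and randomized and may send messages of any length. No span assumption is made. To our knowledge, this is the first extension of the exact rate of \cite{tmm,drori} to arbitrary networks.

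\item A Laplacian version with one vector per message is given in closed form (Theorem 2). Whenever any method with this budget attains the centralized rate $1-1/\sqrt\kappa$ on a graph, this version does so with a suitable Laplacian. The threshold is $\chi\le(2-1/\sqrt\kappa)^2$ (Corollary 1).
\end{enumerate}

Several tools come from earlier work. The local inequality in Lemma 1 is the weighted off-by-one inequality of \cite{lessard}, and reading momentum as a proximal step goes back to \cite{lan}. Designing algorithms by interpolation appears in \cite{ozaslan}, and splitting them into an optimizer and a consensus filter appears in \cite{universal}. The lower bound uses smoothed maxima as in \cite{guzman,drori} and random rotations as in \cite{woodworth}. The new ingredient is a moment problem whose solution is the algorithm and whose dual solution generates the hard costs.

Section II collects preliminaries and Section III states the problem. Section IV contains the results and their proofs. Section V summarizes the algorithm, Section VI evaluates the rate on two examples, and Section VII concludes.

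The following notation is used. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to the Euclidean structure, $\|x\|_M^2=\ip{x}{Mx}$, and $\boldsymbol 1$ is the vector of ones. A matrix $X$ acts on a stack of vectors of $\mathbb R^q$ as $X\otimes I_q$. The prefix $\Delta$ denotes the deviation of a variable from its equilibrium value.

\section{Preliminaries}

\subsection{Graph Theory}

The $l\ge2$ subsystems are the vertices of a connected undirected graph with distances $d_{ij}$ and diameter $D$. A \emph{Laplacian} is a symmetric positive semidefinite matrix $L$ whose kernel is spanned by $\boldsymbol 1$ and which has $L_{ij}=0$ whenever $d_{ij}\ge2$. Negative edge weights are allowed, as in \cite{scaman}. For pairs consisting of a subsystem and an iteration index, write
\begin{equation}\label{order}
(j,s)\prec(i,t)\quad\text{if}\quad t-s\ge\max\{1,d_{ij}\}.
\end{equation}
This relation is transitive.

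\subsection{Contraction Theory}

\textit{Definition 1:} An \emph{energy} is a nonnegative function of the state that vanishes at the equilibrium. It \emph{contracts with rate} $\tau$ if its values along the iteration satisfy $E^k\le\tau^2E^{k-1}$.

As in the proof of \cite[Theorem 1]{su}, a trajectory is compared with the equilibrium. No claim is made about two arbitrary trajectories.

Let $\mathcal S$ be the class of convex functions on $\mathbb R^q$ with $1$-Lipschitz gradient. It is invariant under $\phi\mapsto\frac12\|\cdot\|^2-\phi$. It contains the Moreau envelope $\min_y\{h(y)+\frac12\|\lambda-y\|^2\}$ of every finite convex function $h$. The gradient of this envelope is $\lambda-y$, where the minimizer $y$ is characterized by $\lambda-y\in\partial h(y)$.

For $\phi\in\mathcal S$ and points $\lambda_a$, put $g_a=\nabla\phi(\lambda_a)$ and $y_a=\lambda_a-g_a$. By \cite[Theorem 2.1.5]{nesterov},
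\begin{equation}\label{Q}
Q(\lambda_1,\lambda_2):=\phi(\lambda_1)-\phi(\lambda_2)-\ip{g_2}{\lambda_1-\lambda_2}-\tfrac12\|g_1-g_2\|^2\ge0 .
\end{equation}
With $h_a=\phi(\lambda_a)-\frac12\|g_a\|^2$, this quantity equals $h_1-h_2-\ip{g_2}{y_1-y_2}$. Hence
\begin{equation}\label{three}
Q(\lambda_1,\lambda_2)+Q(\lambda_2,\lambda_3)-Q(\lambda_1,\lambda_3)=\ip{g_2-g_3}{y_2-y_1}.
\end{equation}

\section{Problem Formulation}

Subsystem $i$ obeys $x_i^+=Ax_i+Bu_i$. After the predicted states are eliminated, the problem to be solved at a sampling instant is
\begin{equation}\label{mpc}
\min\ \sum_{i=1}^lJ_i(\boldsymbol u_i)\quad\text{s.t.}\quad\sum_{i=1}^lf_i(\boldsymbol u_i)=b,\qquad f_i(\boldsymbol u_i)=F_ix_i+G_i\boldsymbol u_i\in\mathbb R^q .
\end{equation}
Here $\boldsymbol u_i$ is the input sequence and $q$ is the number of coupled constraints over the horizon. The cost $J_i$ equals $+\infty$ when a local or terminal constraint is violated.

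\textit{Assumption 1:} Each $J_i$ is proper, closed and $m_J$-strongly convex, with $m_J>0$.

The local dual function is
\begin{equation}\label{Psi}
\Psi_i(\lambda)=\max_{\boldsymbol u_i}\ \{-J_i(\boldsymbol u_i)-\lambda^\T(f_i(\boldsymbol u_i)-b/l)\}.
\end{equation}
A \emph{local solve} computes the maximizer $\boldsymbol u_i(\lambda)$, and with it $\Psi_i(\lambda)$ and $\nabla\Psi_i(\lambda)=b/l-f_i(\boldsymbol u_i(\lambda))$. The map $\boldsymbol u_i(\cdot)$ is Lipschitz with constant $\|G_i\|/m_J$.

\textit{Assumption 2:} There are known numbers $0\le\underline\sigma_i<\overline\sigma_i$ with $\sum_i\underline\sigma_i>0$ such that $\Psi_i$ is $\underline\sigma_i$-strongly convex and $\nabla\Psi_i$ is $\overline\sigma_i$-Lipschitz.

\textit{Remark 1:} The proof of \cite[Theorem 1]{su} uses these bounds with $\underline\sigma_i>0$ for all $i$. A positive bound holds when $J_i$ has a Lipschitz gradient on the whole space and $G_i$ has full row rank. Here all subsystems but one may have hard local constraints or rank-deficient $G_i$. The iteration of \cite{su} has no projection, and its optimality conditions impose the equality in \eqref{mpc}. An inequality takes this form after nonnegative slacks with a quadratic weight are appended to $\boldsymbol u_i$. This keeps the constraint hard but changes the cost. Sign-constrained multipliers are not treated in this paper.

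\textit{Remark 2:} Apply the iteration of \cite{su}, with common step-sizes $\alpha,\beta$, to $\Psi_i=\frac\sigma2\|\cdot\|^2$. A Laplacian eigenvalue $\nu$ contributes the characteristic polynomial $(z-1)^2+\alpha\sigma(z-1)+\alpha\beta\nu$, one of whose roots tends to $1$ as $\nu\to0$. Thus a rate that depends on the graph only through the degrees cannot hold on long cycles.

\textit{Definition 2:} In iteration $t=0,1,\dots$ of a \emph{distributed method}, every subsystem $i$ chooses one point $\lambda_i^t$, receives the answer $(\Psi_i(\lambda_i^t),\nabla\Psi_i(\lambda_i^t))$, and then sends arbitrary messages to its neighbors. Formally, $\lambda_i^t$ is a Borel function of a shared random seed and of the answers at the pairs $(j,s)\prec(i,t)$. The method knows the graph and the curvature bounds and has no other access to the costs.

The size of an instance is measured by $R=\max_i\|\nabla\Psi_i(0)\|$.

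\section{Main Results}

\subsection{The Dual Form}

Let $\lambda^*$ be the unique minimizer of $\sum_i\Psi_i$. Define
\[
\delta_i=\overline\sigma_i-\underline\sigma_i,\qquad\mu=\sum_i\underline\sigma_i,\qquad\kappa=\frac1\mu\sum_i\overline\sigma_i,\qquad\mathcal D=\mathrm{diag}(\delta_i),\qquad Z=\mathcal D+\frac{\delta\delta^\T}{\mu}.
\]
Assumption 2 says that $\Psi_i=\frac{\underline\sigma_i}2\|\cdot\|^2+\delta_i\phi_i$ with $\phi_i\in\mathcal S$. A local solve at $\lambda_i^k$ thus provides
\[
g_i^k=\nabla\phi_i(\lambda_i^k),\qquad y_i^k=\lambda_i^k-g_i^k .
\]
Let $g_i^*,y_i^*$ be the corresponding vectors at $\lambda^*$. The optimality condition $\mu\lambda^*+\sum_i\delta_ig_i^*=0$ gives
\begin{equation}\label{kkt}
\mathcal Dy^*=-Zg^* .
\end{equation}

\subsection{Primal-Dual Gradient Dynamics}

Fix $\tau\in(0,1)$ and the interval $\mathcal I=[1-\tau^2,(1-\tau^2)^{-1}]$. Given a step-size $\eta_i\in\mathcal I$ and an input $w_i^k$, subsystem $i$ performs the \emph{local step}
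\begin{equation}\label{local}
\begin{aligned}
\eta_i\ge1:&\quad\lambda_i^k=y_i^{k-1}+(w_i^k-y_i^{k-1})/\eta_i,&&\bar g_i^k=g_i^k,&&\bar y_i^k=y_i^{k-1}+\eta_i(y_i^k-y_i^{k-1}),\\
\eta_i<1:&\quad\lambda_i^k=w_i^k+(1-\eta_i)g_i^{k-1},&&\bar y_i^k=y_i^k,&&\bar g_i^k=g_i^{k-1}+(g_i^k-g_i^{k-1})/\eta_i .
\end{aligned}
\end{equation}
It requires one local solve. The equilibrium values of $\bar g_i^k$, $\bar y_i^k$ and $w_i^k$ are $g_i^*$, $y_i^*$ and $y_i^*+\eta_ig_i^*$. Let $Q_i$ be the function \eqref{Q} of $\phi_i$. Put $W_i^k=\eta_iQ_i(\lambda_i^k,\lambda^*)$ if $\eta_i\ge1$, and $W_i^k=Q_i(\lambda^*,\lambda_i^k)/\eta_i$ otherwise.

\textit{Lemma 1:} The local step satisfies $\bar y_i^k+\eta_i\bar g_i^k=w_i^k$ and
\begin{equation}\label{passive}
\ip{\Delta\bar g_i^k}{\Delta\bar y_i^k}\ge W_i^k-\tau^2W_i^{k-1}.
\end{equation}

\textit{Proof.} The identity follows from $\lambda_i^k=g_i^k+y_i^k$. Drop the index $i$. Applying \eqref{three} to $(\lambda^*,\lambda^k,\lambda^*)$ gives $\ip{\Delta g^k}{\Delta y^k}=Q(\lambda^*,\lambda^k)+Q(\lambda^k,\lambda^*)$.

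Let $\eta\ge1$. The triple $(\lambda^{k-1},\lambda^k,\lambda^*)$ gives $\ip{\Delta g^k}{y^k-y^{k-1}}\ge Q(\lambda^k,\lambda^*)-Q(\lambda^{k-1},\lambda^*)$. Since $\bar y^k=y^k+(\eta-1)(y^k-y^{k-1})$, the left side of \eqref{passive} is at least
\[
\eta Q(\lambda^k,\lambda^*)-(\eta-1)Q(\lambda^{k-1},\lambda^*).
\]
The claim follows from $\eta-1\le\tau^2\eta$.

For $\eta<1$, the triple $(\lambda^*,\lambda^k,\lambda^{k-1})$ gives $\ip{g^k-g^{k-1}}{\Delta y^k}\ge Q(\lambda^*,\lambda^k)-Q(\lambda^*,\lambda^{k-1})$. The same argument then applies with $1/\eta$ in place of $\eta$. $\hfill\blacksquare$

The inputs $w_i^k$ are produced by a linear filter, which is specified by the following data.

\textit{Definition 3:} A \emph{$\tau$-design} consists of a symmetric matrix $\Omega$ of any finite size, with spectrum in $[(1-\tau)^2,(1+\tau)^2]$, and a matrix $V=[v_1,\dots,v_l]$ such that
\begin{equation}\label{design}
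V^\T V=Z,\qquad v_i^\T\Omega^rv_j=0\ \ (1\le r\le d_{ij}),\qquad(1-\tau^2)^2\delta_i\le v_i^\T\Omega v_i\le\delta_i .
\end{equation}
The infimum of the $\tau\in(0,1)$ that admit a design is denoted by $\tau_\star$.

Given a design, set
\[
C=(1+\tau^2)I-\Omega,\qquad\eta_i=\frac{v_i^\T\Omega v_i}{(1-\tau^2)\delta_i}\in\mathcal I .
\]
Note that $\|C\|\le2\tau$. The PDGD starts with a local solve at $\lambda_i^0=0$ and with $\xi^0=\xi^{-1}=0$. For $k\ge1$ it consists of \eqref{local} and
\begin{equation}\label{pdgd}
w_i^k=-\frac{v_i^\T(C\xi^{k-1}-2\tau^2\xi^{k-2})}{(1-\tau^2)\delta_i},\qquad\xi^k=C\xi^{k-1}-\tau^2\xi^{k-2}+\Omega V\bar g^k .
\end{equation}
The equilibrium of the filter is $\xi^*=Vg^*$.

\subsection{Contraction of the PDGD}

\textit{Theorem 1:} Let Assumptions 1 and 2 hold and let $(\Omega,V)$ be a $\tau$-design. Then \eqref{local}, \eqref{pdgd} is a distributed method. The energy
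\begin{equation}\label{energy}
E^k=\left\|\begin{bmatrix}\Delta\xi^k\\\Delta\xi^{k-1}\end{bmatrix}\right\|_M^2+\sum_i\delta_iW_i^k,\qquad
M=\frac1{1-\tau^2}\begin{bmatrix}\Omega^{-1}&-\frac12\Omega^{-1}C\\-\frac12\Omega^{-1}C&\tau^2\Omega^{-1}\end{bmatrix}\succeq0,
\end{equation}
contracts with rate $\tau$. Moreover, for all $i$ and $k$,
\begin{equation}\label{upper}
\|\lambda_i^k-\lambda^*\|\le\left(\|\lambda^*\|+6\sqrt{\frac{E^0}{(1-\tau^2)\delta_i}}\right)\tau^k\le c_1R\,\tau^k ,
\end{equation}
where $c_1$ depends only on $\tau$, $l$ and the curvature bounds.

\textit{Proof.} By induction, the coefficient of $\bar g^{k-s}$ in $\xi^k$ is a polynomial in $\Omega$ of degree at most $s$, multiplied by $\Omega V$. Hence $w_i^k$ involves $\bar g_j^{k-s}$ only for $s\ge1$, with a coefficient that is a linear combination of the numbers $v_i^\T\Omega^rv_j$, $1\le r\le s+1$. This coefficient vanishes if $s<d_{ij}$, so Definition 2 is met.

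By \eqref{design}, $V^\T\Omega V$ is diagonal. Therefore \eqref{pdgd} and the identity in Lemma 1 give
\begin{equation}\label{output}
V^\T(\xi^k-\tau^2\xi^{k-2})=-(1-\tau^2)\mathcal D\bar y^k .
\end{equation}
By \eqref{kkt}, the equilibrium also satisfies \eqref{pdgd} and \eqref{output}, and so do the deviations. Let $H^k$ be the first term of $E^k$. Take the inner product of
\[
\Delta\xi^k+\tau^2\Delta\xi^{k-2}-C\Delta\xi^{k-1}=\Omega V\Delta\bar g^k
\]
with $\Omega^{-1}(\Delta\xi^k-\tau^2\Delta\xi^{k-2})/(1-\tau^2)$. The result is
\[
H^k-\tau^2H^{k-1}=-\sum_i\delta_i\ip{\Delta\bar g_i^k}{\Delta\bar y_i^k}.
\]
Together with \eqref{passive}, this proves $E^k\le\tau^2E^{k-1}$.

Since $C$ commutes with $\Omega$ and $\|C\|\le2\tau$, expanding the square gives
\[
\|Cx-2\tau^2x'\|_{\Omega^{-1}}^2\le4\tau^2(1-\tau^2)\|(x,x')\|_M^2\quad\text{for all }x,x'.
\]
This proves $M\succeq0$. By the Cauchy--Schwarz inequality it also gives $\|\Delta w_i^k\|^2\le4\tau^2\eta_iH^{k-1}/\delta_i$. Lemma 1 now yields
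\[
\eta_i^{-1}\|\Delta\bar y_i^k\|^2+\eta_i\|\Delta\bar g_i^k\|^2\le\eta_i^{-1}\|\Delta w_i^k\|^2+2\tau^2W_i^{k-1}\le4\tau^{2k}E^0/\delta_i .
\]
Hence $\|\Delta\bar y_i^k\|$ and $\|\Delta\bar g_i^k\|$ are at most $\Gamma\tau^k$, where $\Gamma=2\sqrt{E^0/((1-\tau^2)\delta_i)}$.

One of $y_i^k,g_i^k$ equals its barred version. The other one, say $x^k$, obeys $x^k=\vartheta x^{k-1}+(1-\vartheta)\bar x^k$ with $\vartheta=1-\min\{\eta_i,1/\eta_i\}\le\tau^2$, and $\|\Delta x^0\|\le\|\lambda^*\|$. Since $(1-\vartheta)/(1-\vartheta/\tau)\le1+\tau$, induction gives $\|\Delta x^k\|\le(\|\lambda^*\|+2\Gamma)\tau^k$. Adding the two bounds proves the first inequality in \eqref{upper}. The second follows from
\[
(1-\tau^2)E^0\le\ip{g^*}{Zg^*}+\|\lambda^*\|^2\sum_i\delta_i,\qquad\|\lambda^*\|\le\frac{lR}\mu,\qquad\|g_i^*\|\le\|\lambda^*\|+\frac R{\delta_i}.
\]
This completes the proof. $\hfill\blacksquare$

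\subsection{Distributed Optimization With Laplacian Consensus}

Let $L$ be a Laplacian, let $0=\nu_1<\nu_2\le\dots\le\nu_l$ be the eigenvalues of $\mathcal D^{-1}L$, and put $\chi=\nu_l/\nu_2$. For equal $\delta_i$ this is the usual condition number of $L$. Starting from $\zeta^0=\gamma^0=\gamma^1=0$, combine the local step \eqref{local} with
\begin{subequations}\label{lap}
\begin{align}
w_i^k&=-\frac{2\tau\zeta_i^{k-1}+(1-\tau)(\kappa-1)\gamma_i^k}{1+\tau},\label{lap:w}\\
\zeta_i^k&=\tau\zeta_i^{k-1}+(1-\tau)\big(\kappa\bar g_i^k+(\kappa-1)\gamma_i^k\big),\label{lap:z}\\
\gamma_i^{k+1}&=\gamma_i^k+\tau^2(\gamma_i^k-\gamma_i^{k-1})-\frac\beta{\delta_i}\sum_jL_{ij}(\bar g_j^k+\gamma_j^k).\label{lap:g}
\end{align}
\end{subequations}
Only the vector $\bar g_i^k+\gamma_i^k$ is transmitted, so the communication load equals that of \cite{su}.

\textit{Theorem 2:} Let Assumptions 1 and 2 hold, and suppose that $\kappa\ge4$ or $\chi\le(2-1/\sqrt\kappa)^2$. Choose
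\begin{equation}\label{rate}
\tau=\max\left\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\right\},\qquad\eta_i=\kappa\,\frac{1-\tau}{1+\tau},\qquad\beta=\frac{\kappa(1-\tau)^2}{\nu_2}.
\end{equation}
Then \eqref{local}, \eqref{lap} generates the iterates of a $\tau$-design, and the conclusions of Theorem 1 hold. If $\chi\le(2-1/\sqrt\kappa)^2$, then $\tau=1-1/\sqrt\kappa$.

\textit{Proof.} For $a>0$ let $\Lambda=(a\kappa/\nu_2)\mathcal D^{-1/2}L\mathcal D^{-1/2}$. Its nonzero eigenvalues lie in $[a\kappa,a\kappa\chi]$. Let $\Pi$ be the orthogonal projector onto its kernel, and define the positive semidefinite matrices
\[
X_1=(\Lambda-a\kappa I)(\Lambda-aI)^{-1},\qquad X_2=a(\kappa-1)(\Lambda-aI)^{-1}(I-\Pi).
\]
Set
\begin{equation}\label{explicit}
\Omega=\begin{bmatrix}aI&0\\0&\Lambda+a\Pi\end{bmatrix},\qquad V=\begin{bmatrix}X_1^{1/2}\\X_2^{1/2}\end{bmatrix}\mathcal D^{1/2}.
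\end{equation}
The spectrum of $\Omega$ lies in $[a,a\kappa\chi]$. From $X_1+X_2=I+(\kappa-1)\Pi$ we get $V^\T V=Z$. For $r\ge1$, evaluation on each eigenspace of $\Lambda$ gives
\[
\mathcal D^{-1/2}V^\T\Omega^rV\mathcal D^{-1/2}=a^rI+a(\kappa-1)(\Lambda^r-a^rI)(\Lambda-aI)^{-1}.
\]
This is a polynomial of degree $r-1$ in $\Lambda$. Its $(i,j)$ entry therefore vanishes for $r\le d_{ij}$, and for $r=1$ it equals $a\kappa I$.

Now take $a=(1-\tau)^2$. Then \eqref{explicit} is a $\tau$-design with the stated $\eta_i$, provided that
\[
\kappa\chi\le\left(\frac{1+\tau}{1-\tau}\right)^2,\qquad\kappa\le(1-\tau)^{-2},\qquad\kappa\ge(1+\tau)^2 .
\]
The first two conditions follow from \eqref{rate}. The third holds if $\kappa\ge4$. It also holds if $\chi\le(2-1/\sqrt\kappa)^2$, because the first term in \eqref{rate} then attains the maximum and $\kappa=(1-\tau)^{-2}$.

It remains to compare the two filters. Let $z$ be the unit delay, $\rho=(1-z)(1-\tau^2z)$ and $\Lambda'=\mathcal D^{-1/2}\Lambda\mathcal D^{1/2}=\beta\mathcal D^{-1}L$. Note that $\rho+az=(1-\tau z)^2$. From \eqref{pdgd}, \eqref{output} and \eqref{explicit},
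\begin{equation}\label{transfer}
\bar y=-\frac{1-\tau^2z^2}{1-\tau^2}\,\mathcal D^{-1}V^\T\Omega(\rho I+z\Omega)^{-1}V\bar g
=-\frac{(1-\tau)(1+\tau z)}{(1+\tau)(1-\tau z)}\,(\kappa\rho I+z\Lambda')(\rho I+z\Lambda')^{-1}\bar g .
\end{equation}
In \eqref{lap} we have $\gamma=-z\Lambda'(\rho I+z\Lambda')^{-1}\bar g$ and $\bar y^k=-(\zeta^k+\tau\zeta^{k-1})/(1+\tau)$. Substituting \eqref{lap:z} gives \eqref{transfer} again. Both filters start at rest, so they produce the same inputs $w_i^k=\bar y_i^k+\eta_i\bar g_i^k$. $\hfill\blacksquare$

\textit{Remark 3:} Without the variables $\gamma_i$ and with $\tau=1-1/\sqrt\kappa$, the iteration is a realization of the triple momentum method \cite{tmm}. If $\lceil\sqrt\chi\rceil$ exchanges are allowed per local solve, the Chebyshev preconditioner of \cite{scaman} reduces $\chi$ to at most $\coth^21<9/4$. For $\kappa\ge4$, Theorem 2 then gives exactly the centralized rate per local solve on every connected graph.

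\subsection{Optimality of the Rate}

\textit{Theorem 3:} Fix the graph and the curvature bounds of Assumption 2. Then $0<\tau_\star<1$ and a $\tau_\star$-design exists, so \eqref{upper} holds with $\tau=\tau_\star$ for every $q$.

Conversely, there is $c_0>0$, depending only on the graph and the bounds, with the following property. Let $k\ge0$ and let $q$ be sufficiently large in terms of $k$. Take any distributed method and any estimate $\hat\lambda$ that is a Borel function of the seed and of all answers up to iteration $k$. Then there is an instance with $R>0$ that satisfies Assumptions 1 and 2 and on which, with probability at least $1/2$,
\begin{equation}\label{lower}
\|\hat\lambda-\lambda^*\|\ge c_0R\,\tau_\star^k .
\end{equation}

\textit{Proof.} Every family $\phi_i\in\mathcal S$ arises from \eqref{mpc}: take $f_i(\boldsymbol u)=\boldsymbol u$, $b=0$ and $J_i(\boldsymbol u)=\Psi_i^*(-\boldsymbol u)$, where $\Psi_i^*$ is the convex conjugate. It thus suffices to construct the $\phi_i$. The proof has five parts.

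\textbf{Separation:} Consider the moments $S_r=V^\T\Omega^rV$, $0\le r\le D$. Diagonalizing $\Omega$ shows that the tuples $(S_0,\dots,S_D)$ allowed by the spectral condition form the convex cone $\mathcal C_\tau$ generated by
\[
(xx^\T,\nu xx^\T,\dots,\nu^Dxx^\T),\qquad x\in\mathbb R^l,\quad\nu\in[(1-\tau)^2,(1+\tau)^2].
\]
Conditions \eqref{design} define a convex set $\mathcal F_\tau$ of tuples of symmetric matrices. A design exists if and only if $\mathcal C_\tau$ meets $\mathcal F_\tau$. By Carath\'eodory's theorem, $\Omega$ can then be taken of size $(D+1)l(l+1)/2$.

For any Laplacian, \eqref{explicit} with $a=1/(\kappa\chi)$ is a design for all $\tau$ near $1$. By compactness, the infimum $\tau_\star<1$ is attained. It is positive, because $\Omega=I$ would force $Z_{ii}\le\delta_i$. From now on let $\tau=\tau_\star$, and fix a design with moments $S_r$ and step-sizes $\eta_i$.

The generators span the space of tuples, so $\mathcal C_\tau$ has interior points. None of them lies in $\mathcal F_\tau$. Indeed, such a point would be interior to a simplex with vertices in $\mathcal C_\tau$. For $\tau'$ slightly below $\tau$, small perturbations move the vertices into $\mathcal C_{\tau'}$ and the point into $\mathcal F_{\tau'}$ while it stays in the simplex. This contradicts minimality.

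Hence some nonzero linear functional, given by symmetric matrices $(P_0,\dots,P_D)$, is nonnegative on $\mathcal C_\tau$ and nonpositive on $\mathcal F_\tau$. It vanishes at our design, which therefore maximizes it over $\mathcal F_\tau$. With $P(\nu)=\sum_rP_r\nu^r$ and $p_i=(P_1)_{ii}$, this means
\begin{equation}\label{cert}
P(\nu)\succeq0\text{ on }[(1-\tau)^2,(1+\tau)^2],\qquad\deg P_{ij}\le\max\{1,d_{ij}\},\qquad(\eta_i-\eta)p_i\ge0\ \ (\eta\in\mathcal I).
\end{equation}
Each generator $(\nu,x)$ occurring in the design has $x^\T P(\nu)x=0$, and hence $P(\nu)x=0$. Summing $P(\nu)xx^\T$ gives $\sum_rP_rS_r=0$. For $i\ne j$ and $r\ge1$, one of $(P_r)_{ij}$ and $(S_r)_{ij}$ is zero. The diagonal of this matrix identity therefore reads
\begin{equation}\label{slack}
(P_0Z)_{ii}=-(1-\tau^2)\delta_i\eta_ip_i .
\end{equation}

\textbf{Hidden vectors:} Let $\nu(\theta)=1+\tau^2-2\tau\cos\theta$. By \eqref{cert}, the following kernel is positive semidefinite, so it is realized by vectors $e_i^t$, $t\in\mathbb Z$, of a real Hilbert space:
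\[
\ip{e_i^t}{e_j^s}=\frac{\tau^{t+s}}{2\pi}\int_{-\pi}^{\pi}\cos((t-s)\theta)\,\frac{P_{ij}(\nu(\theta))}{\nu(\theta)}\,d\theta .
\]
Since $P\not\equiv0$, there is an index $i_0$ with $e_{i_0}^0\ne0$. The Fourier coefficients of $1/\nu$ are $\tau^{|r|}/(1-\tau^2)$. The function $(P_{ij}(\nu)-P_{ij}(0))/\nu$ is a trigonometric polynomial of degree below $\max\{1,d_{ij}\}$. Consequently,
\[
\ip{e_i^t}{e_j^s}=\frac{\tau^{2t}(P_0)_{ij}}{1-\tau^2}\ \text{ if }(j,s)\prec(i,t),\qquad\|e_i^t\|^2=\tau^{2t}\left(\frac{(P_0)_{ii}}{1-\tau^2}+p_i\right).
\]
Define the intended solution by
\[
g_j^*=-e_j^{-D},\qquad\lambda^\circ=-\frac1\mu\sum_j\delta_jg_j^*,\qquad y_j^*=\lambda^\circ-g_j^*,
\]
so that \eqref{kkt} holds. For $t\ge0$, the last formulas and \eqref{slack} give
\begin{equation}\label{gram}
\ip{e_i^t}{g_j^*}=-\frac{\tau^{2t}(P_0)_{ij}}{1-\tau^2},\qquad\ip{e_i^t}{g_i^*+e_i^t}=\tau^{2t}p_i,\qquad\ip{e_i^t}{y_i^*}=-\tau^{2t}\eta_ip_i .
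\end{equation}
With \eqref{cert} it follows that
\begin{equation}\label{key}
-\ip{e_i^t}{y_i^*+\eta(g_i^*+e_i^t)}\ge0\qquad(\eta\in\mathcal I,\ t\ge0).
\end{equation}
In particular, $\eta=1$ gives
\begin{equation}\label{far}
-\ip{e_i^t}{\lambda^\circ}\ge\|e_i^t\|^2=\tau^{2t}\|e_i^0\|^2 .
\end{equation}

Let $\mathcal H_i^t$ be the closed span of the $e_j^s$ with $(i,t)\prec(j,s)$. The formulas above show that $g_i^*+e_i^0\perp\mathcal H_i^0$. The rule $Ue_j^s=e_j^{s+1}/\tau$ defines an isometry with $U\mathcal H_i^t=\mathcal H_i^{t+1}$. By \eqref{gram},
\begin{equation}\label{shift}
\ip{Ux}{g_j^*}=\tau\ip x{g_j^*}\quad\text{for all $x$ in the closed span of }\{e_i^s:s\ge0,\ 1\le i\le l\}.
\end{equation}
By linearity, the same holds with $y_j^*$ in place of $g_j^*$.

\textbf{Local slopes:} Fix $i$ and omit it from the notation. Let $\Pi$ now be the projector onto $\mathcal H^0$, and let $\mathcal W$ be the orthogonal complement of $\mathcal H^0$ in $\mathcal H^0+\mathbb Re^0$. Denote the projections of $g^*,y^*$ onto $\mathcal W$ by $g_\circ,y_\circ$. For $x\in\mathcal W$ put $e(x)=x-\Pi g^*$. Then $g^*+e(x)\perp\mathcal H^0$, and
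\begin{equation}\label{quad}
-\ip{e(x)}{y^*+\eta(g^*+e(x))}=\ip{\Pi g^*}{\Pi y^*}-\ip x{y_\circ+\eta g_\circ}-\eta\|x\|^2 .
\end{equation}
The vector $e^0$ is of the form $e(x)$. By \eqref{key}, the maximum of \eqref{quad} over $x$ is nonnegative:
\begin{equation}\label{sym}
\ip{\Pi g^*}{\Pi y^*}+\frac{\|y_\circ+\eta g_\circ\|^2}{4\eta}\ge0\qquad(\eta\in\mathcal I).
\end{equation}
This condition is symmetric in $g^*$ and $y^*$, because $\mathcal I$ is invariant under $\eta\mapsto1/\eta$.

Call the subsystem \emph{direct} if $\|y_\circ\|\ge\|g_\circ\|$ and \emph{reflected} otherwise. We describe the direct case. For a reflected subsystem, $g^*$ and $y^*$ are interchanged throughout the construction of the slopes and of the function $h$ below.

Let $\eta$ be the largest number in $[1,(1-\tau^2)^{-1}]$ with $\eta\|g_\circ\|\le\|y_\circ\|$. Let $\hat e=e(x)$ for the maximizer $x=-(y_\circ+\eta g_\circ)/(2\eta)$. Then
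\[
c:=\ip{\hat e}{g^*+\hat e}=\frac{\|y_\circ\|^2-\eta^2\|g_\circ\|^2}{4\eta^2}\ge0,
\]
and $c=0$ unless $\eta=(1-\tau^2)^{-1}$. Thus \eqref{quad} and \eqref{sym} give $\ip{\hat e}{y^*}\le-c/(1-\tau^2)$.

For $0\le t\le k$ put $\hat e^t=\tau^tU^t\hat e$ and $\hat g^t=g^*+\hat e^t$. By \eqref{shift}, $\hat g^t\perp\mathcal H^t$ and
\begin{equation}\label{slopes}
\ip{\hat e^t}{\hat g^t}=c\,\tau^{2t},\qquad\ip{\hat e^t}{y^*}\le-\frac{c\,\tau^{2t}}{1-\tau^2}.
\end{equation}
Also $\hat e_i^t\in\mathcal H_i^t+\mathbb Re_i^t$, and this space is contained in $\mathcal H_j^s$ whenever $(j,s)\prec(i,t)$. Hence, for subsystems of either type,
\begin{equation}\label{orth}
\hat g_j^s\perp\hat e_i^t\quad\text{and}\quad\hat g_j^s\perp e_i^t\qquad\text{if }(j,s)\prec(i,t).
\end{equation}

\textbf{Hard costs:} Let $e=e_{i_0}^{k+D}$. The vectors $e$, $g_j^*$ and $\hat e_j^t$ span a space of finite dimension $n_0$. Embed it into $\mathbb R^q$ by a uniformly random linear isometry, independent of the seed, and keep the same names for the images. Put $\hat e^{k+1}=0$ and $\hat g^{k+1}=g^*$. For $\epsilon_1\ge0$ and $0\le t\le k+1$, define on $\mathbb R^q$
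\[
h_t(y)=\ip{\hat g^t}y+c\sum_{s=t}^k\tau^{2s}+\epsilon_1(k+1-t)(1+\|y\|),\qquad h^{(t)}=\max_{0\le r\le t}h_r,\qquad h=h^{(k+1)} .
\]
For a direct subsystem, let $\phi$ be the Moreau envelope of $h$. For a reflected one, let $\phi$ be $\frac12\|\cdot\|^2$ minus that envelope. In both cases $\phi\in\mathcal S$.

Suppose first that $\epsilon_1=0$. In the direct case, \eqref{slopes} gives $h_t(y^*)\le h_{k+1}(y^*)$ for all $t$. Hence $g^*\in\partial h(y^*)$ and $\nabla\phi(\lambda^\circ)=g^*$. In the reflected case the envelope has gradient $y^*$ at $\lambda^\circ$, so again $\nabla\phi(\lambda^\circ)=g^*$. Therefore $\lambda^*=\lambda^\circ$, and
\[
R\le R_0:=\max_i\delta_i(\|g_i^*\|+\|\lambda^\circ\|).
\]
The number $R_0$ does not depend on $k$.

A positive $\epsilon_1$ increases $h(y)$ by at most $\epsilon_1(k+1)(1+\|y\|)$. By strong convexity of the problem defining the envelope, $\nabla\phi(0)$ and $\nabla\phi(\lambda^\circ)$ change by $O(\sqrt{\epsilon_1})$, uniformly in $q$ and in the embedding. Since $\sum_i\Psi_i$ is $\mu$-strongly convex, we can fix $\epsilon_1>0$ such that
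\begin{equation}\label{perturb}
\|\lambda^*-\lambda^\circ\|\le\|e\|/4,\qquad R\le2R_0 .
\end{equation}
By \eqref{far}, $\|\lambda^\circ\|\ge\|e\|$. Thus $\lambda^*\ne0$ and $R>0$.

Let $K\ge1$ be a Lipschitz constant of all the $h_t$ of all subsystems, and let $0<\epsilon_2\le\epsilon_1/(2K)$. Fix $t\le k$. We claim that the envelopes of $h$ and $h^{(t)}$ have the same value and gradient at every $\lambda$ with
\begin{equation}\label{small}
|\ip{\hat e^s}\lambda|\le\epsilon_2\|\lambda\|\qquad(t\le s\le k).
\end{equation}
To see this, let $y$ minimize $h^{(t)}(y)+\frac12\|\lambda-y\|^2$. Then $\|\lambda\|\le\|y\|+K$. The optimality condition gives
\[
y=\vartheta\Big(\lambda-\sum_{r\le t}\alpha_r\hat g^r\Big)
\]
with convex weights $\alpha_r$ and $\vartheta\in[0,1]$. Here we use that the norm terms contribute a nonnegative multiple of $y$ if $y\neq0$, and we take $\vartheta=0$ if $y=0$. By \eqref{slopes}, \eqref{orth} and \eqref{small},
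\[
\ip{\hat e^t}y\ge-c\,\tau^{2t}-\epsilon_2\|\lambda\|,\qquad\ip{\hat e^s}y\le\epsilon_2\|\lambda\|\quad(t<s\le k+1).
\]
It follows that $h_t(y)-h_s(y)\ge\epsilon_1(1+\|y\|)-2\epsilon_2(\|y\|+K)\ge0$ for all $s>t$. Thus $h(y)=h^{(t)}(y)$. Since $h\ge h^{(t)}$ everywhere, $y$ is also the minimizer for $h$, which proves the claim.

\textbf{The run of the method:} Run the method with \emph{truncated answers}, computed in iteration $t$ from $h^{(t)}$ in place of $h$. By induction along $\prec$, the point $\lambda_i^t$ is then a function of the seed and of the vectors $\hat g_j^s$ with $(j,s)\prec(i,t)$.

Condition on these. By \eqref{orth}, each $\hat e_i^s$ with $s\ge t$ is uniformly distributed on a centered sphere in a subspace of dimension at least $q-n_0$. Its inner product with $\lambda_i^t$ therefore has conditional second moment at most $\|\hat e_i^s\|^2\|\lambda_i^t\|^2/(q-n_0)$. The same argument applies to $e$ and $\hat\lambda$, because $e$ is orthogonal to every $\hat g_j^s$ with $s\le k$.

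By Chebyshev's inequality and a union bound, for large $q$ the following event has probability at least $1/2$: every $\lambda_i^t$ with $t\le k$ satisfies \eqref{small}, and $|\ip e{\hat\lambda}|\le\epsilon_2\|e\|\|\hat\lambda\|$. On this event all truncated answers are the true ones, so the true run coincides with the truncated run. Moreover, \eqref{far} gives $\|\hat\lambda-\lambda^\circ\|\ge\|e\|-\epsilon_2\|\hat\lambda\|$, and hence
\[
(1+\epsilon_2)\|\hat\lambda-\lambda^\circ\|\ge\|e\|-\epsilon_2\|\lambda^\circ\| .
\]
If $\epsilon_2$ was chosen small enough, this and \eqref{perturb} yield
\[
\|\hat\lambda-\lambda^*\|\ge\tfrac12\|e\|=\tfrac12\tau^{k+D}\|e_{i_0}^0\| .
\]
By Fubini's theorem, there is a fixed embedding for which this holds with probability at least $1/2$ over the seed. This proves \eqref{lower} with $c_0=\tau^D\|e_{i_0}^0\|/(4R_0)$. $\hfill\blacksquare$

\textit{Remark 4:} The cone $\mathcal C_\tau$ consists of the moments of matrix measures on an interval, and it is described by two block-Hankel linear matrix inequalities \cite{dette}. Feasibility is monotone in $\tau$, so $\tau_\star$ can be computed by bisection and semidefinite programming. The proofs do not use this fact.

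\textit{Corollary 1:} One always has $\tau_\star\ge1-1/\sqrt\kappa$. Equality holds if and only if the graph has a Laplacian with $\chi\le(2-1/\sqrt\kappa)^2$.

\textit{Proof.} Take a $\tau$-design, and put $a=(1-\tau)^2$, $a'=(1+\tau)^2$ and $S_r=V^\T\Omega^rV$. Since $S_1$ is diagonal,
\[
\sum_i\delta_i\ge\boldsymbol 1^\T S_1\boldsymbol 1\ge a\,\boldsymbol 1^\T Z\boldsymbol 1=a\kappa\sum_i\delta_i .
\]
This proves the inequality. The condition on $\chi$ is sufficient for equality by Theorem 2.

Conversely, let $a\kappa=1$. Equality in the last display forces $S_1=\mathcal D$ and $\Omega V\boldsymbol 1=aV\boldsymbol 1$. The matrix $L=S_2-aS_1$ thus satisfies $L\boldsymbol 1=0$, and $L_{ij}=0$ for $d_{ij}\ge2$. Let $\delta^\T x=0$ and $x^\T\mathcal Dx=1$, so that $x^\T S_0x=x^\T S_1x=1$. The inequalities $(\Omega-I)^2\succeq0$ and $(\Omega-aI)(a'I-\Omega)\succeq0$ give $1\le x^\T S_2x\le a+a'-aa'$, that is,
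\[
1-a\le x^\T Lx\le a'(1-a).
\]
Hence $L$ is a Laplacian with $\chi\le a'=(2-1/\sqrt\kappa)^2$. $\hfill\blacksquare$

\subsection{Convergence Analysis and the Stopping Criterion}

Let $\boldsymbol u_i^k=\boldsymbol u_i(\lambda_i^k)$ be the input sequence returned by the local solve. It always satisfies the local constraints. Following \cite{su}, the inputs are called \emph{$\epsilon$-feasible} if every coupled constraint is violated by at most $\epsilon l$.

\textit{Corollary 2:} Under the hypotheses of Theorem 1 or Theorem 2, problem \eqref{mpc} has a unique solution $\boldsymbol u^*$, and
\[
\|\boldsymbol u_i^k-\boldsymbol u_i^*\|\le\frac{c_1R\|G_i\|}{m_J}\,\tau^k .
\]
If $R\le\bar R$ with $\bar R>0$, the inputs are $\epsilon$-feasible for all
\begin{equation}\label{stop}
k\ge\bar k:=\frac{\ln\big(c_1\bar R\sum_i\overline\sigma_i/(\epsilon l)\big)}{\ln(1/\tau)} .
\end{equation}

\textit{Proof.} The sequences $\boldsymbol u_i^*=\boldsymbol u_i(\lambda^*)$ minimize the Lagrangian, and they are feasible because $\sum_i\nabla\Psi_i(\lambda^*)=0$. They are therefore optimal, and unique by strong convexity. The first bound follows from \eqref{upper} and the Lipschitz continuity of $\boldsymbol u_i(\cdot)$. Finally,
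\[
\sum_if_i(\boldsymbol u_i^k)-b=\sum_i\big(\nabla\Psi_i(\lambda^*)-\nabla\Psi_i(\lambda_i^k)\big)
\]
has norm at most $c_1R\tau^k\sum_i\overline\sigma_i$. $\hfill\blacksquare$

\section{Algorithm Description}

Algorithm 1 lists the Laplacian version. Its step-sizes depend only on the graph and the curvature bounds. They can be reused at every sampling instant at which these bounds hold.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{Algorithm 1} PDGD with momentum, executed by subsystem $i$\\
\midrule
\textbf{Input:} $x_i$, the parameters \eqref{rate}, and $\bar k$ from \eqref{stop}\\
1: Set $\zeta_i^0=\gamma_i^0=\gamma_i^1=0$ and solve \eqref{Psi} at $\lambda_i^0=0$.\\
2: \textbf{for} $k=1,\dots,\lceil\bar k\rceil$ \textbf{do}\\
3: \quad Form $w_i^k$ by \eqref{lap:w} and $\lambda_i^k$ by \eqref{local}.\\
4: \quad Solve \eqref{Psi} at $\lambda_i^k$ to obtain $\boldsymbol u_i^k$, $g_i^k$, $y_i^k$ and $\bar g_i^k$.\\
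5: \quad Send $\bar g_i^k+\gamma_i^k$ to the neighbors, then apply \eqref{lap:z} and \eqref{lap:g}.\\
6: \textbf{end for}\\
\textbf{Output:} the last computed $\boldsymbol u_i^k$\\
\bottomrule
\end{tabular}
\end{center}

For a general design, the vectors $\bar g_j^s$ are relayed along shortest-path trees. This takes at most $l$ vectors per link, direction and iteration. In iteration $k$, every subsystem can compute the filter states up to $\xi^{k-D}$. It continues \eqref{pdgd} from there and substitutes zero for the vectors that have not yet arrived. By the first paragraph of the proof of Theorem 1, this gives the exact value of $w_i^k$. The memory does not grow with $k$.

\section{Examples}

In both examples all subsystems have the same curvature bounds. The rates are evaluated analytically.

\textit{Example 1:} The four-node ring used in \cite{su} has Laplacian eigenvalues $0,2,2,4$, so $\chi=2$. For every $\kappa\ge(2-\sqrt2)^{-2}\approx2.92$, Algorithm 1 has the optimal rate $\tau_\star=1-1/\sqrt\kappa$. For $\kappa=100$ this is $0.9$, or about $22$ iterations per digit. The rate $(\kappa-1)/(\kappa+1)$ corresponds to about $115$.

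\textit{Example 2:} On irregular graphs, the gain over the bounds of \cite{scaman,kovalev} is unbounded. Let $n_i\ge2$ be integers with $d_{ij}\le n_i+n_j$, and define $\tau=e^{-\omega}$, $\omega>0$, by
\[
\sum_i\delta_i\sinh^2(\omega n_i)=\mu .
\]
We first construct a $\tau$-design.

Put $C_i=\cosh(\omega n_i)$. Form an auxiliary graph that joins a hub $o$ to a leaf $i$, for each $i$, by a separate path of $n_i$ edges of weight $\delta_iC_i\sinh(\omega n_i)$. Let $\mathcal A_0$ and $\mathcal D_0$ be its adjacency and degree matrices, and put
\[
Y=\frac{\cosh\omega\,\mathcal D_0-\mathcal A_0}{\sinh\omega},\qquad\Omega=(1-\tau^2)\mathcal D_0^{-1/2}Y\mathcal D_0^{-1/2}=(1+\tau^2)I-2\tau\mathcal D_0^{-1/2}\mathcal A_0\mathcal D_0^{-1/2}.
\]
The spectrum of $\Omega$ lies in the required interval.

Minimize $x^\T Yx$ over the interior vertices of the paths. Along each path the minimizer is a combination of the sequences $e^{\pm\omega t}$, and the minimum equals
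\[
\sum_i\delta_iC_i(C_ix_i^2-2x_ix_o+C_ix_o^2)=\sum_i\delta_i(C_ix_i-x_o)^2+\mu x_o^2 .
\]
Inverting this Schur complement gives $\delta_i\delta_jC_iC_j(Y^{-1})_{ij}=Z_{ij}$. Let $\mathbf e_i$ be the unit vector of leaf $i$, and take
\[
v_i=\delta_iC_i\sqrt{1-\tau^2}\;\Omega^{-1/2}\mathcal D_0^{-1/2}\mathbf e_i .
\]
Then $V^\T V=Z$, and $v_i^\T\Omega^rv_j=0$ for $i\neq j$ and $1\le r\le n_i+n_j$. Moreover,
\[
1-\tau^2\le\frac{v_i^\T\Omega v_i}{\delta_i}=(1-\tau^2)\coth(\omega n_i)\le\frac{1+\tau^4}{1+\tau^2}\le1 .
\]
Thus $\tau_\star\le e^{-\omega}$. Since $\sinh^2x\le x^2/(1-x^2)$ for $0\le x<1$, it follows that
\begin{equation}\label{rms}
\frac1{\ln(1/\tau_\star)}\le\Big(\max_in_i^2+\frac1\mu\sum_i\delta_in_i^2\Big)^{1/2}.
\end{equation}
(If $\omega\max_in_i\ge1$, this bound is immediate.)

Now attach a path with $n\ge2$ edges to the center of a star with $n^3$ leaves. Let $n_i$ be the larger of $2$ and the distance from $i$ to the center. The mean of $n_i^2$ is at most $5$, so the right side of \eqref{rms} is at most $\sqrt{n^2+5\kappa}$.

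On the other hand, $D=n+1$. Every Laplacian of a tree has positive edge weights, and testing it on the indicators of the center and of the lightest leaf of the star gives $\chi\ge n^3/2\ge n^2$. Hence $\sqrt\kappa\min\{D,\sqrt\chi\}\ge n\sqrt\kappa$. For $\kappa=n^2$, the earlier bounds are of order at least $\kappa$ exchanges per digit, whereas the optimal PDGD needs $O(\sqrt\kappa)$.

\section{Conclusion}

This paper has determined the exact dimension-independent rate of distributed dual optimization with one local solve and one exchange per iteration. The result holds on every connected undirected graph, for equality coupling and smooth local dual functions of which at least one is strongly convex. A finite moment problem supplies the contracting iteration, its energy and the matching hard instances. A closed-form Laplacian iteration reaches the optimal centralized rate on exactly those graphs on which that rate is reachable. The exact rate with sign-constrained multipliers is not determined here, and neither is the smallest message length needed to attain $\tau_\star$ on a general graph.

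\begin{thebibliography}{99}

\bibitem{rawlings} J.~B. Rawlings, D.~Q. Mayne, and M.~Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd~ed. Nob Hill, 2017.

\bibitem{kohler} J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Distributed model predictive control---recursive feasibility under inexact dual optimization,'' \emph{Automatica}, vol.~102, pp.~1--9, 2019.

\bibitem{wang17} Z.~Wang and C.~J. Ong, ``Distributed model predictive control of linear discrete-time systems with local and global constraints,'' \emph{Automatica}, vol.~81, pp.~184--195, 2017.

\bibitem{wang18} Z.~Wang and C.~J. Ong, ``Accelerated distributed MPC of linear discrete-time systems with coupled constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, pp.~3838--3849, 2018.

\bibitem{su} Y.~Su, Y.~Shi, and C.~Sun, ``Distributed model predictive control under inexact primal-dual gradient optimization based on contraction analysis,'' arXiv:1907.10169, 2019.

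\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{kovalev} D.~Kovalev, A.~Salim, and P.~Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{yarmoshik} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev, ``Decentralized optimization with coupled constraints,'' arXiv:2407.02020, 2024.

\bibitem{li} J.~Li and V.~Lau, ``Accelerated decentralized constraint-coupled optimization: A dual$^2$ approach,'' arXiv:2505.03719, 2025.

\bibitem{svl} A.~Sundararajan, B.~Van Scoy, and L.~Lessard, ``Analysis and design of first-order distributed optimization algorithms over time-varying graphs,'' arXiv:1907.05448, 2019.

\bibitem{tian} Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

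\bibitem{tmm} B.~Van Scoy, R.~A. Freeman, and K.~M. Lynch, ``The fastest known globally convergent first-order method for minimizing strongly convex functions,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~1, pp.~49--54, 2018.

\bibitem{drori} Y.~Drori and A.~Taylor, ``On the oracle complexity of smooth strongly convex minimization,'' \emph{J. Complexity}, vol.~68, 2022.

\bibitem{lohmiller} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, pp.~683--696, 1998.

\bibitem{qu} G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, pp.~43--48, 2019.

\bibitem{seiler} L.~Lessard and P.~Seiler, ``Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate,'' arXiv:1904.09046, 2019.

\bibitem{lessard} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp.~57--95, 2016.

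\bibitem{lan} G.~Lan and Y.~Zhou, ``An optimal randomized incremental gradient method,'' \emph{Math. Program.}, vol.~171, pp.~167--215, 2018.

\bibitem{ozaslan} I.~K. Ozaslan, T.~T. Georgiou, and M.~R. Jovanovi\'c, ``Automated algorithm design via Nevanlinna--Pick interpolation,'' arXiv:2509.21416, 2025.

\bibitem{universal} B.~Van Scoy and L.~Lessard, ``A universal decomposition for distributed optimization algorithms,'' arXiv:2206.07096, 2022.

\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, no.~1, pp.~1--14, 2015.

\bibitem{woodworth} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NeurIPS}, 2016.

\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{dette} H.~Dette and W.~J. Studden, ``Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$,'' \emph{Linear Algebra Appl.}, vol.~345, pp.~169--193, 2002.

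\end{thebibliography}

\end{document}
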